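# A SHORT PROOF OF UNIFORM CONSISTENCY FOR THE HOROWITZ–SPOKOINY TEST OF LINEARITY IN MEDIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Horowitz and Spokoiny (2002) says that their test of a linear conditional median is uniformly consistent, at the adaptive rate of testing, against Hölder alternatives of unknown smoothness. This paper gives a short proof that uses no asymptotic expansion and covers critical values obtained by resampling residuals. Two conditions on which the original proof tacitly relies are made explicit. The bandwidth grid must reach the scale of the alternative, and the mean residual signs must be comparable to the values of one Hölder function. The second condition holds throughout the original class of alternatives if the errors are identically distributed or their densities at zero are bounded below. An example shows that the theorem is false if it is omitted.

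## 1. INTRODUCTION

The subject of this paper is the power of a test of linearity in the model

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The design points $X_i\in\mathbb R^d$, $d\ge2$, are fixed and have first component 1. The errors are independent with median zero, and their distributions may differ. The null hypothesis $H_0$ is that $m(X_i)=X_i'\beta$ for some $\beta$ and all $i$.

Horowitz and Spokoiny (2002) (hereinafter HS) smooth the signs of the least absolute deviations (LAD) residuals and maximize a standardized sum of squares over a grid of bandwidths. Their Theorem 3 asserts uniform consistency against alternatives of unknown smoothness $s$ at a distance of order $(n^{-1}\sqrt{\log\log n})^{2s/(4s+d-1)}$ from $H_0$. Spokoiny (1996) identified this type of rate as optimal for adaptive testing. Statements of HS are quoted here from the preprint version.

Horowitz and Spokoiny (2001) and Guerre and Lavergne (2005) obtained the same rate for mean regression. The median is harder because residual signs are discontinuous in the estimated coefficient. Zheng (1998) and Maistre, Lavergne and Patilea (2014) deal with this for a single bandwidth by means of $U$-processes. HS use twelve lemmas and two propositions, which establish stochastic equicontinuity, a Bahadur representation and an expansion of the statistic. They refer to earlier papers for the distribution of the maximum and for the properties of the smoother. I know of no other proof of their theorem.

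The proof given here rests on one inequality. At each bandwidth the statistic is a multiple of $\hat\sigma'B\hat\sigma$, where $\hat\sigma$ is the vector of residual signs and $B$ is symmetric with *nonnegative entries and zero diagonal*. Let $\sigma$ be the vector of signs at the population coefficient. Estimation changes a sign only if the observation lies in a band of probability about $n^{-1/2}$. If $\eta_i$ indicates this band, then $|\hat\sigma_i-\sigma_i|\le2\eta_i$, and nonnegativity gives

$$|\hat\sigma'B\hat\sigma-\sigma'B\sigma|\le4\,\eta'|B\sigma|+4\,\eta'B\eta, \tag{1.2}$$

with $|B\sigma|$ taken componentwise. The right side does not involve the estimator. The zero diagonal makes $\eta_i$ independent of $(B\sigma)_i$, so first and second moments suffice to bound it. The bound does not tend to zero. It need not, because the signal and the critical value are compared on the scale $\sqrt{\log\log n}$.

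Several ingredients are borrowed. Bracketing indicators by monotonicity goes back at least to Bahadur (1966), and Portnoy and Koenker (1997) use a band of uncertain signs for computation. Lemma 1 is the usual convexity argument (see Pollard 1991) combined with the contraction inequality. The Gaussian comparison in Section 6.3 is the classical route to the inequality of Hanson and Wright (1971). The use of local polynomials to show that a low-order smoother retains a smooth signal is due to Ingster (1993), Horowitz and Spokoiny (2001) and Guerre and Lavergne (2002). The versions needed here are proved in full.

Section 2 recalls the test, and Section 3 states the results. Section 4 shows that the original statement needs a correction. Section 5 concludes, and Section 6 contains the proofs.

## 2. THE TEST

This section fixes notation for the procedure of HS. Put $p=d-1$ and $\ell=\sqrt{\log\log n}$. In kernels and smoothness conditions, $X_i$ is identified with its last $p$ components.

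### 2.1 The Statistic

Let $b_n$ be any measurable minimizer of $\sum_i|Y_i-X_i'b|$, and let $\hat\sigma_i=2\cdot1(Y_i\le X_i'b_n)-1$. For a kernel $K$ and a bandwidth $h$, let $W_h$ be the matrix with entries

$$w_{ij}=\frac{K[(X_i-X_j)/h]}{N_i},\qquad N_i=\sum_kK[(X_i-X_k)/h].$$

Let $A_h=W_h'W_h=(a_{ij})$ and $v_h^2=\sum_{i\ne j}a_{ij}^2$. Let $B_h$ be $A_h/v_h$ with its diagonal set to zero, and put $B_h=0$ if $v_h=0$. Thus $\operatorname{tr}B_h^2\le1$. Since $\hat\sigma_i^2=1$, the centering used by HS removes exactly the diagonal of $A_h$, and their statistic is

$$T=\max_{h\in\mathcal H}T_h,\qquad T_h=\hat\sigma'B_h\hat\sigma/\sqrt2 .$$

Here $\mathcal H=\{h_{\min}q^k\le h_{\max}:k=0,1,\dots\}$ for a fixed $q>1$.

### 2.2 The Critical Value

Draw $\varepsilon_1^*,\dots,\varepsilon_n^*$ independently from the empirical distribution $\hat G$ of the residuals $Y_i-X_i'b_n$. Recompute the LAD fit and the statistic from $Y_i^*=X_i'b_n+\varepsilon_i^*$. For $0<\alpha<1$, let $t_\alpha$ be the $1-\alpha$ quantile of the recomputed statistic given the data. The test rejects when $T>t_\alpha$.

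HS also allow a fixed distribution in place of $\hat G$. The proofs below cover any such distribution with median zero and a bounded density that is bounded away from zero near the origin.

## 3. THE MAIN RESULTS

Section 3.1 lists the assumptions, Section 3.2 bounds the critical value, and Section 3.3 states the main theorem. Section 3.4 adds a result on the level, which the main theorem does not use.

### 3.1 Assumptions

Let $F_i$ be the distribution function of $\varepsilon_i$, and let $M_h(x)$ count the design points within distance $h$ of $x$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The following conditions are implied by Assumptions 1–4 of HS. They are required for all large $n$.

**Assumption 1** (Observations): The errors are independent, $F_i(0)=1/2$, and $F_i$ has a density $f_i\le L$.

**Assumption 2** (Kernel): $K$ is continuous, vanishes outside $[-1,1]^p$, and satisfies $0\le K\le K(0)=1$.

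**Assumption 3** (Bandwidths): $C_hn^{-1/2+\gamma}\le h_{\min}<h_{\max}=C_H/\log\log n$ for positive constants $C_h$, $C_H$ and $\gamma$.

**Assumption 4** (Design): (i) $\|X_i\|\le C_X$. (ii) $C_1nh^p\le M_h(X_i)\le C_2nh^p$ for all $i$ and all $h\in\mathcal H$, where $C_1>0$. (iii) There is a $\beta_0$, equal to $\beta$ under $H_0$, such that the distribution functions $G_i$ of $Y_i-X_i'\beta_0$ satisfy, for a constant $c_0>0$,

$$\sum_iX_i[G_i(0)-\tfrac12]=0,\qquad \frac1n\sum_i|G_i(X_i'b)-G_i(0)|\ge c_0\|b\|\quad\text{if }\|b\|\le c_0. \tag{3.1}$$

The two parts of (3.1) are equation (2.1) and Assumption 4(iv) of HS. The latter has to be read locally, because its left side is at most 1. Since $\mathcal H$ is geometric, $|\mathcal H|=O(\log n)$, and 4(ii) extends, with other constants, to all radii in $[h_{\min},h_{\max}/q]$.

### 3.2 Size of the Critical Value

**Proposition 1:** *Uniformly over models that satisfy Assumptions 1–4 with given constants, whether or not $H_0$ is true, $P(t_\alpha\le5\ell)\to1$.*

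### 3.3 Power against Smooth Alternatives

Let $k$ be the largest integer less than $s$. The Hölder norm $\|g\|_s$ is the sum of the suprema of the derivatives of $g$ of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$, on $\{x:x_1=1,\|x\|\le C_X\}$. Define

$$H_i(x)=F_i[x'\beta_0-m(x)],\qquad \Delta_i=H_i(X_i)-\tfrac12,\qquad h_s=(\ell/n)^{2/(4s+p)}.$$

The class $\mathcal B_n$ of HS consists of the models with $\max_i\|H_i\|_s\le C_F$ and

$$n^{-1/2}\|\Delta\|\ge C_ah_s^s=C_a\left(n^{-1}\sqrt{\log\log n}\right)^{2s/(4s+d-1)}. \tag{3.2}$$

Their proof uses two conditions that their statement omits. First, it selects an element of $\mathcal H$ just below a multiple of $h_s$, which requires $h_{\min}=O(h_s)$. This involves no knowledge of $s$: the choice $h_{\min}=h_{s_0}$ with $s_0=\max(2,p/4)$ serves their whole range $s\ge s_0$. Second, it treats $\Delta$ as the vector of values of a single Hölder function. I assume less, namely that for fixed constants $C_g$ and $C_\lambda$,

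$$\Delta_i=\lambda_ig(X_i),\qquad \|g\|_s\le C_g,\qquad C_\lambda^{-1}\le\lambda_i\le C_\lambda . \tag{3.3}$$

The factors $\lambda_i$ need not vary smoothly with $X_i$.

**Theorem 1:** *Let $s\ge p/4$ and $h_{\min}=O(h_s)$. Let $\mathcal A_n$ be the set of models that satisfy Assumptions 1–4, (3.2) and (3.3) with given constants. If $C_a$ is large enough, then for every $\alpha\in(0,1)$,*

$$\lim_{n\to\infty}\ \inf_{\mathcal A_n}P(T>t_\alpha)=1 .$$

**Corollary 1:** *Let Assumptions 1–4 hold, with $s\ge p/4$ and $h_{\min}=O(h_s)$. The conclusion of Theorem 1 holds over all of $\mathcal B_n$ if either (a) the errors are identically distributed, or (b) the $|f_i'|$ are uniformly bounded, as HS assume, and the $f_i(0)$ are uniformly bounded away from zero.*

Condition (3.3) is used only to prove Lemma 4, which is inequality (7.10) of HS. The proof therefore also covers any other alternatives for which that inequality is valid.

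### 3.4 Behavior under the Null Hypothesis

**Theorem 2:** *Let Assumptions 1–4 and $H_0$ hold, and let $nh_{\min}^p\to\infty$. Then $P(T>t_\alpha)\to\alpha$.*

This is Theorem 1 of HS with an added bandwidth condition. The condition is automatic if $d\le3$ or $h_{\min}=h_{s_0}$. Their Theorem 2, on local alternatives in a fixed direction, is not treated here.

## 4. AN EXAMPLE

This section shows that the test need not be consistent over $\mathcal B_n$ if (3.3) is dropped. Take $d=s=2$ and $h_{\min}=n^{-1/3}$. Let $X_i=(1,x_i)'$, where each interval $I\subset[0,1]$ contains $n|I|+O(\log n)$ of $x_1,\dots,x_n\in[0,1]$, as for the van der Corput sequence. Let $m$ be smooth with $0\le m\le1$, equal to 0 for $x\le1/2$ and to 1 for $x\ge3/4$.

Form a set $S$ by including each integer $i\ge1$ independently with probability $i^{-2/3}$. Given $S$, let $\varepsilon_i\sim N(0,1)$ if $x_i\le1/2$ or $i\in S$, and let $\varepsilon_i\sim N(0,i^2)$ otherwise.

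By Chernoff's bound and the Borel–Cantelli lemma, almost every $S$ has $O(n^{1/3})$ elements $i\le n$, of which at least $cn^{1/3}$ have $x_i\ge3/4$ for large $n$. Fix such an $S$. The population LAD criterion has gradient $O(n^{1/3})$ at 0. The points with $x_i\le1/2$ make its Hessian at least $cnI$ on the unit ball, so $\beta_0\to0$. The same points give (3.1) and the nonsingularity condition 4(iii) of HS. The $f_i$ and $H_i$ have uniformly bounded derivatives of each order. Finally, $|\Delta_i|\ge1/4$ when $i\in S$, $x_i\ge3/4$ and $n$ is large. Hence

$$n^{-1}\|\Delta\|^2\ge cn^{-2/3}\gg(\ell/n)^{8/9}.$$

The model thus meets the assumptions of HS and eventually belongs to $\mathcal B_n$ for every $C_a$.

Suppose that $P(T\le t_\alpha)\to0$ for almost every $S$. Then $Q(T\le t_\alpha)\to0$, where $Q=\bigotimes_iQ_i$ is the law of the data averaged over $S$. The probability $u_i=Q_i(Y_i\le0)$ is bounded away from 0 and 1 and equals $1/2+O(i^{-2/3})$. Rescale $Q_i$ by a constant on each half-line so that both have mass $1/2$. The product $Q^0$ of the rescaled laws satisfies $H_0$ and Assumptions 1–4, and

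$$\int\left(\frac{dQ^0}{dQ}\right)^2dQ=\prod_{i\le n}\frac1{4u_i(1-u_i)}\le\prod_{i\ge1}(1+Ci^{-4/3})<\infty .$$

By the Cauchy–Schwarz inequality, $Q^0(T\le t_\alpha)\to0$. This contradicts Theorem 2.

## 5. CONCLUSIONS

Uniform consistency of the test of HS can be proved without linearizing the LAD estimator or approximating the null distribution. It is enough to know which signs estimation can change and to allow the worst case for those signs. The result requires a grid that reaches the scale $h_s$ and a restriction on heterogeneity such as (3.3).

## 6. MATHEMATICAL APPENDIX

Sections 6.1–6.4 prove the main theorem, and Section 6.5 proves Theorem 2. Assumptions 1–4 are in force and $n$ is large. Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $h$, $C_a$ or the particular model, and all limits are uniform over models. Put

$$\kappa=\ell^{1/4},\qquad\delta=\kappa n^{-1/2}.$$

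Three textbook inequalities for independent random signs $e_i$ are used. For the first two, see Ledoux and Talagrand (1991, Lemma 6.3 and Theorem 4.12).

- *Symmetrization.* For independent bounded random functions $\phi_i$, independent of the $e_i$, $E\sup_t|\sum_i[\phi_i(t)-E\phi_i(t)]|\le2E\sup_t|\sum_ie_i\phi_i(t)|$.
- *Contraction.* If the $\psi_i$ are 1-Lipschitz, $\psi_i(0)=0$, and $t$ ranges over a bounded subset of $\mathbb R^n$, then $E\sup_t|\sum_ie_i\psi_i(t_i)|\le2E\sup_t|\sum_ie_it_i|$.
- *Doob's inequality.* $E\max_{k\le n}|e_1+\dots+e_k|\le2\sqrt n$.

### 6.1 The Parametric Fit

One definition covers both the data and the resampled data. Call distribution functions $G_1,\dots,G_n$ *regular* if they have densities bounded by $L$ and satisfy (3.1), possibly with other fixed values of $L$ and $c_0$. A *sample* consists of independent variables $U_i$ whose distribution functions $\tilde G_i$, which may be discrete, satisfy

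$$\zeta:=\max_i\|\tilde G_i-G_i\|_\infty\le(\kappa/n)^{1/2}$$

for some regular $G_i$. It is *centered* if $G_i(0)=1/2$ for all $i$. Its LAD estimate $\hat b$, signs $\hat\sigma$ and statistic $T$ are computed with $U_i$ in place of $Y_i$. The data give the sample $U_i=Y_i-X_i'\beta_0$, with $\zeta=0$ and $\hat b=b_n-\beta_0$.

**Lemma 1:** *For any sample and $0<r\le c_0$, $P(\|\hat b\|\ge r)\le C(n^{-1/2}+\zeta)/r$.*

**Proof:** Let

$$\Lambda(b)=\sum_i(|U_i-X_i'b|-|U_i|),\qquad \bar\Lambda(b)=\sum_i\int_0^{X_i'b}[2G_i(u)-1]\,du .$$

For $\|b\|=r$, condition (3.1) and the bound $0\le G_i'\le L$ give

$$\bar\Lambda(b)=2\sum_i\int_0^{X_i'b}[G_i(u)-G_i(0)]\,du\ge\frac1L\sum_i[G_i(X_i'b)-G_i(0)]^2\ge\frac{c_0^2nr^2}{L}.$$

The function $E\Lambda$ is $\bar\Lambda$ with $\tilde G_i$ in place of $G_i$. By symmetrization and contraction,

$$E\sup_{\|b\|\le r}|\Lambda-\bar\Lambda|\le4rE\Big\|\sum_ie_iX_i\Big\|+2C_Xnr\zeta\le Cnr(n^{-1/2}+\zeta).$$

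If $\|\hat b\|\ge r$, then convexity and $\Lambda(\hat b)\le\Lambda(0)=0$ give a $b$ with $\|b\|=r$ and $\Lambda(b)\le0$. The supremum is then at least $c_0^2nr^2/L$. Apply Markov's inequality. Q.E.D.

Represent a sample as $U_i=\tilde G_i^{-1}(\tau_i)$ with independent uniform variables $\tau_i$. Then $U_i\le u$ exactly when $\tau_i\le\tilde G_i(u)$. Define

$$\sigma_i=2\cdot1[\tau_i\le G_i(0)]-1,\qquad\eta_i=1[\,|\tau_i-G_i(0)|\le\delta\,].$$

By Lemma 1, the event $\mathcal E=\{\|\hat b\|<\delta/(2LC_X)\}$ has probability tending to 1. On this event $|\tilde G_i(X_i'\hat b)-G_i(0)|\le\zeta+\delta/2\le\delta$, so $|\hat\sigma_i-\sigma_i|\le2\eta_i$. Hence *(1.2) holds on $\mathcal E$ for every $B=B_h$.* Also, $E\eta_i\le2\delta$ and $B_h$ has zero diagonal, so

$$E\,\eta'B_h\eta\le4\delta^2\,\mathbf 1'B_h\mathbf 1\le4\kappa^2\|B_h\|. \tag{6.1}$$

**Lemma 2:** *With probability tending to 1, the variables $\varepsilon_i^*$ form a centered sample conditionally on the data.*

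**Proof:** Let $\bar G$ be the average of the $G_i$ in Assumption 4. The first component of the equation in (3.1) gives $\bar G(0)=1/2$. The inequality in (3.1), with $b=(u,0,\dots,0)'$, gives $|\bar G(u)-1/2|\ge c_0|u|$ for $|u|\le c_0$. For general $b$ it gives $Ln^{-1}\sum_i|X_i'b|\ge c_0\|b\|$. These facts show that $\bar G,\dots,\bar G$ are regular. The same reasoning applies to the fixed distributions of Section 2.2.

Let $G^\circ$ be the empirical distribution function of the $Y_i-X_i'\beta_0$. Each residual differs from the corresponding one of these by at most $C_X\|b_n-\beta_0\|$, so

$$\|\hat G-\bar G\|_\infty\le\|G^\circ-\bar G\|_\infty+LC_X\|b_n-\beta_0\|.$$

Symmetrizing, ordering the observations and applying Doob's inequality gives $E\|G^\circ-\bar G\|_\infty\le4n^{-1/2}$. The last term is $O_p(n^{-1/2})$ by Lemma 1. Since $\kappa\to\infty$, the lemma follows. Q.E.D.

### 6.2 The Kernel Smoother

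Fix $\theta\in(0,1]$ such that $K(v)\ge1/2$ for $\|v\|\le\theta$.

**Lemma 3:** *For $h\in\mathcal H$: (a) $v_h\le Ch^{-p/2}$. (b) If $\theta h\ge h_{\min}$, then $a_{ii}\le C/(nh^p)$. (c) If $nh^p$ exceeds a constant $C_0$, then $v_h>0$ and $\|B_h\|\le Ch^{p/2}$. (d) $\sum_{h\in\mathcal H}\|B_h\|\le C$.*

**Proof:** Partition $\mathbb R^p$ into cubes of diameter $\theta h$. Each $N_k$ is at least half the number of design points in the cube of $X_k$. Hence the sum of $1/N_k$ over a cube is at most 2. Now $w_{kj}\le1/N_k$, and $w_{kj}=0$ if $\|X_k-X_j\|>\sqrt p\,h$. Therefore the column sums of $W_h$ are at most $C$. Its row sums are 1, so the row sums of $A_h$ are at most $C$. It follows that

$$\|A_h\|\le C,\qquad v_h\|B_h\|\le C,\qquad\operatorname{tr}A_h\le\sum_k1/N_k\le Ch^{-p}.$$

Part (a) follows from $v_h^2\le\|A_h\|\operatorname{tr}A_h$. Part (b) follows from $a_{ii}\le C/\min_kN_k$ and $N_k\ge M_{\theta h}(X_k)/2$.

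The entries of $A_h$ sum to $n$, so the off-diagonal entries sum to at least $n/2$ when $nh^p>C_0$. At most $Cn^2h^p$ entries are nonzero, because a cube holds at most $C_2nh^p$ points. The Cauchy–Schwarz inequality gives $v_h^2\ge ch^{-p}$, and (c) follows.

Finally, $C_2nh_{\min}^p\ge M_{h_{\min}}(X_1)\ge1$. So (c) applies to all but a bounded number of bandwidths, and $\|B_h\|\le1$ for the rest. Summing a geometric series gives (d). Q.E.D.

**Lemma 4:** *Let (3.3) hold. There is a constant $R$ such that for $h\in\mathcal H$ with $Rh\le h_{\max}/q$,*

$$\|\Delta\|^2\le C\|W_h\Delta\|^2+Cnh^{2s}.$$

**Proof:** Let $\mathcal P$ be the compact set of polynomials $\varphi$ on $\mathbb R^p$ of degree less than $s$ with $\max_{\|z\|\le2}|\varphi(z)|=1$. They have a common Lipschitz constant $C_P\ge1$ on that ball. Moreover,

$$\omega(\epsilon):=\sup_{\varphi\in\mathcal P}\operatorname{vol}\{\|z\|\le2:|\varphi(z)|\le\epsilon\}\to0\quad\text{as }\epsilon\to0,$$

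since otherwise a limit point in $\mathcal P$ would vanish on a set of positive volume. Put $R=\sqrt p\,C_P/\epsilon$, with $\epsilon\in(0,1)$ chosen below.

Fix $k$. Let $z_i=(X_i-X_k)/(Rh)$ and $I_k=\{i:\|z_i\|\le1\}$. Taylor's theorem gives $\Gamma\ge0$ and $\varphi\in\mathcal P$ such that

$$|g(X_j)-\Gamma\varphi(z_j)|\le\varrho:=C(Rh)^s\quad\text{whenever }\|z_j\|\le2 .$$

Call $i\in I_k$ *bad* if $|\varphi(z_i)|\le2\epsilon$, and *good* otherwise. On the ball of radius $1/(2R)$ about a bad $z_i$ we have $|\varphi|\le3\epsilon$. By Assumption 4(ii), no point lies in more than $C_2nh^p$ of these balls. Comparing volumes shows that at most $C\omega(3\epsilon)n(Rh)^p$ indices are bad, whereas $|I_k|\ge cn(Rh)^p$. These two constants do not depend on $\epsilon$. Fix $\epsilon$ so small that at least half of $I_k$ is good.

If $i$ is good and $w_{ij}>0$, then $\|z_j-z_i\|\le\epsilon/C_P$. So $\varphi(z_j)$ has the sign of $\varphi(z_i)$, and $|\varphi(z_j)|\ge\epsilon$. If $\Gamma\epsilon>\varrho$, all the $\Delta_j$ averaged in $(W_h\Delta)_i$ therefore have one sign and size at least $(\Gamma\epsilon-\varrho)/C_\lambda$. Thus, whether or not $\Gamma\epsilon>\varrho$,

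$$\Gamma\epsilon\le C_\lambda|(W_h\Delta)_i|+\varrho .$$

Since $|\Delta_k|\le C_\lambda(\Gamma+\varrho)$, squaring and averaging over the good indices gives

$$\Delta_k^2\le\frac{C}{nh^p}\sum_{i\in I_k}(W_h\Delta)_i^2+Ch^{2s}.$$

Sum over $k$, noting that each $i$ lies in $|I_i|\le Cnh^p$ of the sets $I_k$. Q.E.D.

### 6.3 Proof of Proposition 1

By Lemma 2, it suffices to show that $P(T>5\ell)\to0$ uniformly over centered samples. In such a sample the $\sigma_i$ are independent random signs and $E\eta_i=2\delta$. The vector $\eta$ is independent of $\sigma$, because the band is symmetric about $1/2$. The three random quantities in (1.2) are bounded in turn.

*The form $\sigma'B_h\sigma$.* Realize $\sigma$ as the signs of a standard normal vector $Z$. Then $E(Z'B_hZ\mid\sigma)=(2/\pi)\sigma'B_h\sigma$. The eigenvalues $\nu_k$ of $B_h$ satisfy $\sum\nu_k=0$ and $\sum\nu_k^2\le1$. Suppose that $\|B_h\|\le1/(4\ell)$. Jensen's inequality and the bound $-\log(1-x)\le x+x^2$ for $|x|\le1/2$ give

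$$E\exp[(2\ell/\pi)\sigma'B_h\sigma]\le E\exp(\ell Z'B_hZ)=\prod_k(1-2\ell\nu_k)^{-1/2}\le e^{2\ell^2}.$$

Hence $P(\sigma'B_h\sigma>2\pi\ell)\le e^{-2\ell^2}=(\log n)^{-2}$. By Lemma 3(d), at most $C\ell$ bandwidths have $\|B_h\|>1/(4\ell)$. For each of them the same probability is at most $\ell^{-2}$, because $\sigma'B_h\sigma$ has mean 0 and variance at most 2. Therefore

$$P\left(\max_h\sigma'B_h\sigma>2\pi\ell\right)\le\frac C{\log n}+\frac C\ell\to0 .$$

*The form $\eta'B_h\eta$.* By (6.1) and Lemma 3(d), $\max_h\eta'B_h\eta=O_p(\kappa^2)$.

*The cross term.* By the Cauchy–Schwarz inequality,

$$\eta'|B_h\sigma|\le2\kappa\|B_h\sigma\|+(\eta-E\eta)'|B_h\sigma| .$$

The last term has second moment at most $2\delta$. Its maximum over $h$ is $o_p(1)$ because $|\mathcal H|\delta\to0$. The variable $\|B_h\sigma\|^2$ has mean at most 1 and variance at most $2\operatorname{tr}B_h^4\le2\|B_h\|^2$. These variances have a bounded sum, so $\max_h\|B_h\sigma\|=O_p(1)$.

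Now (1.2) gives $T\le\sqrt2\,\pi\ell+O_p(\kappa^2)$. The result follows because $\kappa^2=o(\ell)$ and $\sqrt2\,\pi<5$. Q.E.D.

### 6.4 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1:** Let $h$ be the smallest element of $\mathcal H$ that is at least $\max(h_s,h_{\min}/\theta)$, and write $B=B_h$. Then $h_s\le h\le Ch_s$. Since $s\ge p/4$,

$$nh^p\ge nh_s^{2s+p/2}=\ell\to\infty .$$

So Lemma 4 and all parts of Lemma 3 apply. For the sample given by the data, put $\mu=E\sigma=2\Delta$ and $D=h^{p/2}\|\mu\|^2$. By (3.2), $D\ge4C_a^2\ell$.

If $C_a$ is large, (3.2) makes the term $Cnh^{2s}$ in Lemma 4 at most $\|\Delta\|^2/2$. Hence $\|W_h\mu\|^2\ge c\|\mu\|^2$. By Lemma 3,

$$\mu'B\mu=\frac{\|W_h\mu\|^2-\sum_ia_{ii}\mu_i^2}{v_h}\ge c_*D,\qquad\|B\mu\|^2\le Ch^p\|\mu\|^2\le D,$$

where $c_*>0$ does not depend on $C_a$. The $\sigma_i$ are independent with variances at most 1, and $B$ has zero diagonal. Therefore

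$$E\,\sigma'B\sigma=\mu'B\mu,\qquad\operatorname{Var}(\sigma'B\sigma)\le4D+2,\qquad E\|B\sigma\|^2\le D+1 .$$

Because $\eta_i$ is independent of $(B\sigma)_i$,

$$E\,\eta'|B\sigma|\le2\delta\sum_iE|(B\sigma)_i|\le2\kappa\sqrt{D+1}.$$

Combine these bounds with (1.2) and (6.1). Since $\kappa^2/D\to0$,

$$\sqrt2\,T_h\ge c_*D-O_p(\kappa\sqrt D+\kappa^2)=D\,[c_*-o_p(1)].$$

With probability tending to 1, therefore, $T\ge c_*D/2\ge2c_*C_a^2\ell$. Take $C_a$ so large that $2c_*C_a^2>5$, and apply Proposition 1. Q.E.D.

**Proof of Corollary 1:** Take $g=H_1-1/2$. In case (a), (3.3) holds with $\lambda_i=1$. In case (b), the $f_i$ are uniformly bounded below on a fixed neighborhood of zero. So $F_i(u)-1/2$ has the sign of $u$, and its size lies between $c\min(|u|,1)$ and $C\min(|u|,1)$. Comparing $F_i$ with $F_1$ at $u=X_i'\beta_0-m(X_i)$ gives (3.3). Q.E.D.

### 6.5 Proof of Theorem 2

Consider a centered sample, and let $T_h^0=\sigma'B_h\sigma/\sqrt2$ and $T^0=\max_hT_h^0$. The law of $T^0$ is the same for all centered samples. Lemma 3(c) now applies to every bandwidth. This proof, unlike that of Theorem 1, uses three further published results.

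1. A class of sets of VC dimension at most $d+1$ is covered by $(C/u)^C$ balls of radius $u\in(0,1)$ in $L^2$ of any probability measure (van der Vaart and Wellner 1996, Theorem 2.6.4).
2. A finite process $\xi_t$ with sub-Gaussian increments for a pseudometric with covering numbers $N(u)$ satisfies $E\max_t|\xi_t|\le E|\xi_{t_0}|+C\int_0^\infty\sqrt{\log N(u)}\,du$ (ibid., Corollary 2.2.8).
3. If $B$ is symmetric with zero diagonal and $\operatorname{tr}B^2=1$, and $\sigma$ is a vector of independent random signs, then $\sigma'B\sigma/\sqrt2$ is within $C\|B\|$ of $N(0,1)$ in Kolmogorov distance (Götze and Tikhomirov 1999; see Privault and Serafin 2020, equation (1.2)).

Let $J=\{i:\eta_i=1\}$, and let $\sigma^\circ$ be $\sigma$ with its entries in $J$ set to zero. Put $y_i(b)=\eta_i[2\cdot1(U_i\le X_i'b)-1-\sigma_i]$. On $\mathcal E$, both $\hat\sigma$ and $\sigma$ agree with $\sigma^\circ$ off $J$, so

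$$\sqrt2\,|T_h-T_h^0|\le2\max_b|y(b)'B_h\sigma^\circ|+2\eta'B_h\eta .$$

Condition on $J$ and $(\tau_i)_{i\in J}$. This fixes the vectors $y(b)$, and the $\sigma_i$ off $J$ remain independent random signs. By nonnegativity of $B_h$,

$$\|B_h[y(b)-y(\tilde b)]\|^2\le4\sum_{i\in J}(B_h^2\eta)_i\,1[y_i(b)\ne y_i(\tilde b)].$$

The weights $(B_h^2\eta)_i$, $i\in J$, sum to $\|B_h\eta\|^2$. The sets $\{i\in J:U_i\le X_i'b\}$ have VC dimension at most $d+1$. By Hoeffding's inequality and results 1 and 2, the maximum over $b$ has conditional mean at most $C\|B_h\eta\|$. Since $E\|B_h\eta\|^2\le4\kappa^2\|B_h\|^2+2\delta$, this and (6.1) yield

$$E\,|T_h-T_h^0|1_{\mathcal E}\le C\epsilon_h^2,\qquad\epsilon_h^2:=\kappa^2\|B_h\|+\sqrt\delta .$$

By Lemma 3(c), $\sum_h\epsilon_h\le C\kappa h_{\max}^{1/4}+|\mathcal H|\delta^{1/4}\to0$.

Markov's inequality gives $P(\mathcal E,\ |T_h-T_h^0|>\epsilon_h)\le C\epsilon_h$. Result 3 gives $P(|T_h^0-t|\le\epsilon_h)\le C\epsilon_h$ for every $t$. Summing over $h$ shows that

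$$\sup_t|P(T\le t)-P(T^0\le t)|\to0,\qquad\sup_tP(T^0=t)\to0 .$$

These limits apply to the data under $H_0$ and, by Lemma 2, to the resampled data. Fix a small $\epsilon>0$. With probability tending to 1, $t_\alpha$ lies between the $1-\alpha-\epsilon$ and $1-\alpha+\epsilon$ quantiles of $T^0$. The statistic $T$ exceeds these with probabilities tending to $\alpha+\epsilon$ and $\alpha-\epsilon$. Let $\epsilon\to0$. Q.E.D.
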